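# Continual Learning on Non-IID Data: Convergence at the Rate of the Best Sub-Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu, Liu and Zhang (2025) showed that a regularized continual learner for nonlinear regression has squared error $O(\log m/\lambda_{\min}(m))$ almost surely after $m$ dependent tasks, where $\lambda_{\min}(m)$ is the least eigenvalue of the Gram matrix. Convergence then follows from the Lai–Wei condition $\log m=o(\lambda_{\min}(m))$. We improve both the rate and the condition. We give a replay-free learner, with $O(d^2\log m)$ memory in dimension $d$, that attains the Lai–Wei rate of the *best subset of past samples, chosen in hindsight*. It converges on streams where least squares and the earlier learner provably fail. Under a weak continuity condition on the loss, the logarithm improves to the logarithm of the subset's condition number plus an iterated logarithm. We prove a matching worst-case lower bound for all learners. The same iterates have excess forgetting and regret at most $O(\log m/m)$. The estimation rate extends to linear models with varying task parameters and unbounded features.

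## 1 Introduction

In continual learning (CL), tasks arrive one at a time, and the learner must absorb each of them without returning to the earlier data. A task often depends on what happened before it, as when a deployed model influences the situations it meets next. Such a stream can be very unbalanced: almost all tasks may be nearly identical, while the informative ones are rare. We ask whether a learner can do as well as if it had been told which samples to keep.

**Related Works.** Much of the theory of CL concerns linear models with fixed or independently drawn data (Evron et al., 2022; Lin et al., 2023). Peng et al. (2026) give recovery guarantees for dependent tasks. Our starting point is Zhu et al. (2025), who allow arbitrary adapted bounded features and a general class of losses. Their main theorem is
$$\|w_m-w^*\|^2=O\big(\log m/\lambda_{\min}(m)\big)\quad\text{a.s.}\tag{1}$$

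For linear least squares, (1) is due to Lai and Wei (1982), who also showed that least squares can fail when $\lambda_{\min}(m)\asymp\log m$. The same rate holds for binary and saturated observations (Zhang, Zhao and Guo, 2021; Zhang and Guo, 2023). Conditions of this type continue to be used in recent work (Zhang, Wahlberg and Zhang, 2026). Results of a different kind assume weakly correlated regressors (Wei, 1985) or a Bayesian model (Sternby, 1977).

Sharper rates are known in special cases. For linear least squares with light-tailed noise, Whitehouse, Wu and Ramdas (2023) replace the logarithm by a log condition number plus an iterated logarithm. Li, Shao, Zhang and Zhao (2026) obtain $O(\log\log m/m)$ for binary observations under persistent excitation. Lower bounds for adaptive designs appear in Khamaru et al. (2021) and Lattimore (2023).

Selecting samples by leverage is familiar from selective sampling (Cesa-Bianchi, Gentile and Orabona, 2009) and online row sampling (Cohen, Musco and Pachocki, 2016). Auer (2002) uses a geometric family of thresholds. Leung et al. (2023) define a best-conditioned subset for recursive identification and approximate it greedily, without a guarantee relative to that subset.

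**Limitations of Existing Work.** Firstly, the bounds above are evaluated on the whole stream, so they can deteriorate when tasks are added. The algorithms themselves have this defect: redundant tasks can make them inconsistent even when the remaining tasks identify $w^*$ (Proposition 1).

Secondly, the cited improvements of the factor $\log m$ need either a linear model or persistent excitation.

Thirdly, the Lai–Wei example concerns one estimator, and the cited lower bounds concern normalized errors and confidence widths. They do not determine the best almost sure rate.

**Contributions.**

- We replace (1) by the minimum of the Lai–Wei bound over all subsets of past samples. Under weak continuity of the second derivative of the loss, we also obtain the condition-number refinement on every subset (Theorem 1). Only a noise moment of order $p>2$ is needed. To our knowledge, both results are new even for linear regression with Gaussian noise.
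- We reduce the excess forgetting bound from $O(\sqrt{\log m/m})$ to $O(\log m/m)$ and retain the $O(\log m/m)$ regret (Theorem 2).
- We determine the optimal almost sure rate, over all learners, for each regular growth guarantee on $\lambda_{\min}(m)$ (Theorem 3).
- We extend the subset bound to linear tasks without a common minimizer, with no growth condition on the features (Theorem 4).

Section 2 gives the model and algorithms, Section 3 the results, and Section 4 some open questions. All proofs are in the Appendix.

## 2 Problem Formulation

**Basic Notations.** For positive definite $Q$, let $\|v\|_Q=(v^\top Qv)^{1/2}$, and let $\Pi_Q^{\mathcal K}$ be the projection onto a closed convex set $\mathcal K$ in this norm. The symbol $\preceq$ is the semidefinite order. We fix a filtration $\{\mathcal F_t\}$ and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The constant in an almost sure $O(\cdot)$ bound may be random.

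**General Model Description.** Task $t\ge1$ consists of samples $(x_{t,i},y_{t,i})\in\mathbb R^d\times\mathbb R$, $1\le i\le n_t$, with
$$y_{t,i}=f(x_{t,i}^\top w_t^*,z_{t,i}).$$
The size $n_t$ and the features are $\mathcal F_t$-measurable, and the outputs are $\mathcal F_{t+1}$-measurable. The noises $z_{t,i}$ within a task may be dependent. Following Zhu et al. (2025), we distinguish two cases.

- **Case 1:** $w_t^*=w^*$ for all $t$.
- **Case 2:** $w_t^*=w^*+\Delta_t$, where $\Delta_t$ is a martingale difference.

For a finite set $S$ of sample indices, put
$$V(S)=I+\sum_{(t,i)\in S}x_{t,i}x_{t,i}^\top,$$
and let $\lambda(S)$ and $\Lambda(S)$ be its least and greatest eigenvalues. Let $\mathcal I_m$ index all samples of the first $m$ tasks. Write $V_m=V(\mathcal I_m)$ and $\lambda_{\min}(m)=\lambda(\mathcal I_m)$.

**Definition 1 (Best sub-stream rates).**
$$\rho_m=\min_{S\subseteq\mathcal I_m}\frac{\log(2\Lambda(S))}{\lambda(S)},\qquad
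\rho_m^\sharp=\min_{S\subseteq\mathcal I_m}\frac{\log\frac{\Lambda(S)}{\lambda(S)}+\log\log(4\Lambda(S))}{\lambda(S)}.$$

The minima are taken on each sample path, so $S$ need not be selectable online. Both sequences are nonincreasing, and $\rho_m^\sharp\le2\rho_m$.

**Performance Metric.** For a loss $\mathcal L(\theta,y)$ and estimates $w_t$, the forgetting and the regret are
$$F_m=\frac1m\sum_{(t,i)\in\mathcal I_m}\mathcal L(x_{t,i}^\top w_m,y_{t,i}),\qquad
R_m=\frac1m\sum_{(t,i)\in\mathcal I_m}\mathcal L(x_{t,i}^\top w_{t-1},y_{t,i}).$$
The same average evaluated at $w^*$ is denoted by $\mathcal L_m^*$.

### 2.1 Case 1: Continual Learning with Common Global Minimizer

Let $\mathcal L$ be twice continuously differentiable in $\theta$, with first and second derivatives $g_1$ and $g_2$.

**Assumption 1.** We have $n_t\le N$, $\|x_{t,i}\|\le L$, and $w^*\in\mathcal H=\{w:\|w\|\le M\}$.

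**Assumption 2.** There are constants $\mu,\bar\mu,\sigma>0$ and $p>2$ such that, for every sample and every $\mathcal F_t$-measurable $\theta$ with $|\theta|\le LM$:

1. $\mathbb E_t\,g_1(x_{t,i}^\top w^*,y_{t,i})=0$;
2. $\mathbb E_t\,g_2(\theta,y_{t,i})\ge\mu$ and $\sup_{|\theta'|\le LM}g_2(\theta',y_{t,i})\le\bar\mu$;
3. $\mathbb E_t|g_1(\theta,y_{t,i})|^p\le\sigma^p$.

**Remark 1.** These are the assumptions of Zhu et al. (2025), with the bound $N$ and the moment condition made explicit. Their bound (1) also needs conditions of both kinds. To see this, take the squared loss, $d=1$, $x_{t,i}=1$ and $w^*=0$. If task $t$ consists of $2^t$ copies of one noisy sample, their recursion does not converge. If $n_t=1$ and $\mathbb P(|z|>u)\sim u^{-3/2}$, it makes jumps of order at least $m^{-1/3}$ infinitely often.

The next assumption is used only for the rate $\rho_m^\sharp$.

**Assumption 3.** For every sample and all $\theta,\theta'\in[-LM,LM]$, we have $g_2(\theta,y_{t,i})\ge-\bar\mu$ and
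$$|g_2(\theta,y_{t,i})-g_2(\theta',y_{t,i})|\le\frac{\bar\mu}{\sqrt{\log(1/\delta)}}\quad\text{whenever }|\theta-\theta'|\le\delta<1.$$

**Remark 2.** Any bounded, uniformly Hölder $g_2$ qualifies, after enlarging $\bar\mu$. This includes all three examples of Zhu et al. (2025): linear, logistic and Gaussian saturated regression. In each of them, $g_2(\cdot,y)$ is one of finitely many smooth functions.

Our algorithm runs several copies, called *levels*, of the projected recursion of Zhu et al. (2025). Level $k$ discards a sample if its direction is already known with precision about $2^k$.

**Algorithm 1 (Case 1; basic or sharp mode).**

*Initialization.* Set $w_0=0$ and $K=1$. For $k\in\{1,2,\dots,\infty\}$, set $(Q^k_0,v^k_0,H^k_0,b^k_0)=(I,0,\mu I,0)$.

*For each task $t$, perform the following steps.*

**Step 1 (gate).** Each level $k$ starts from $Q=Q^k_{t-1}$ and examines the features in order. It accepts $x$ if
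$$x^\top Q^{-1}x\ge2^{-k}\|x\|^2,\tag{2}$$
and then immediately adds $xx^\top$ to $Q$. Let $J_t^k$ be the set of accepted indices, $Q_t^k$ the resulting matrix, and $\lambda_t^k$ its least eigenvalue. Level $\infty$ accepts everything.

**Step 2 (update).** With $\theta_i=x_{t,i}^\top v^k_{t-1}$ and sums over $i\in J_t^k$, set
$$\begin{aligned}
v_t^k&=\Pi^{\mathcal H}_{Q_t^k}\Big[v_{t-1}^k-\mu^{-1}(Q_t^k)^{-1}\sum_i g_1(\theta_i,y_{t,i})x_{t,i}\Big],\\
H_t^k&=H_{t-1}^k+\sum_i g_2(\theta_i,y_{t,i})x_{t,i}x_{t,i}^\top,\\
b_t^k&=b_{t-1}^k+\sum_i\big(\theta_i g_2(\theta_i,y_{t,i})-g_1(\theta_i,y_{t,i})\big)x_{t,i}.
\end{aligned}$$

**Step 3 (select).** Put $\psi_k(\lambda)=\log(k+1)+\log(1+2^k/\lambda)$. Each finite level has a score $s_t^k$ and a candidate $\hat w_t^k$.

- In *basic mode*, $s_t^k=k/\lambda_t^k$ and $\hat w_t^k=v_t^k$.
- In *sharp mode*, $s_t^k=\psi_k(\lambda_t^k)/\lambda_t^k$. If $\lambda_t^k\ge2^{3k/4}$ and $H_t^k$ is invertible, then $\hat w_t^k=\Pi_I^{\mathcal H}[(H_t^k)^{-1}b_t^k]$. Otherwise $\hat w_t^k=v_t^k$.

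Let $(s_t,\hat w_t)$ be the pair with least score among the levels $k\le\bar k_t:=\lceil\log_2(2\operatorname{tr}V_t)\rceil$.

**Step 4 (output).** With $\mathcal H_t=\{w\in\mathcal H:\|w-\hat w_t\|^2\le Ks_t\}$, output
$$w_t=\Pi_{V_t}^{\mathcal H_t}\Big[w_{t-1}-\mu^{-1}V_t^{-1}\sum_{i=1}^{n_t}g_1(x_{t,i}^\top w_{t-1},y_{t,i})x_{t,i}\Big].$$
Then double $K$ if $\Gamma_t>K\log(2t)$, where
$$\Gamma_t=\|w_t-v_t^\infty\|_{V_t}^2+\sum_{(j,i)\in\mathcal I_t}\big(x_{j,i}^\top(w_{j-1}-v_{j-1}^\infty)\big)^2.$$

**Remark 3.** Through task $t$, every level $k\ge\bar k_t$ has accepted all samples and so coincides with level $\infty$. New levels can therefore be created by copying level $\infty$. The algorithm stores $O(d^2\log t)$ numbers and no past samples. The only model constants it uses are $M$ and $\mu$.

The pair $(H,b)$ linearizes the gradient around a preliminary estimate, as in the two-step methods of Zhang and Guo (2023) and Li et al. (2026). Step 4 makes one sequence of iterates good for both estimation and prediction.

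### 2.2 Case 2: Continual Learning without Common Global Minimizer

Here $y_{t,i}=x_{t,i}^\top(w^*+\Delta_t)+z_{t,i}$. No bound on $w^*$ or on the features is assumed.

**Assumption 4.** We have $n_t\le N$. The variables $\Delta_t$ and $z_{t,i}$ are $\mathcal F_{t+1}$-measurable, with $\mathbb E_t\Delta_t=0$ and $\mathbb E_tz_{t,i}=0$. For some $p>2$,
$$\sup_{t,i}\mathbb E_t\big[\|\Delta_t\|^p+|z_{t,i}|^p\big]<\infty\quad\text{a.s.}$$

**Remark 4.** Zhu et al. (2025) state the noise condition for $\sum_iz_{t,i}$. We impose it on each sample, because features $(1,-1)$ with noises $(1,-1)$ would shift a scalar parameter undetectably.

**Algorithm 2 (Case 2).** Replace each sample by $(\check x,\check y)=(x,y)/\sqrt{1+\|x\|^2}$ and run Step 1 on the normalized features. Among the levels $k\le\bar k_t$, choose one minimizing $\psi_k(\lambda_t^k)/\lambda_t^k$, and output
$$w_t=(Q_t^k)^{-1}\sum_{j\le t}\sum_{i\in J_j^k}\check x_{j,i}\check y_{j,i}.$$

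## 3 Main Results

### 3.1 Global Convergence Results for Case 1

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 in basic mode satisfies*
$$\|w_m-w^*\|^2=O(\rho_m)\quad\text{a.s.}$$
*If Assumption 3 also holds, then in sharp mode*
$$\|w_m-w^*\|^2=O(\rho_m^\sharp)=O\left(\min_{S\subseteq\mathcal I_m}\frac{\log\frac{\Lambda(S)}{\lambda(S)}+\log\log(4\Lambda(S))}{\lambda(S)}\right)\quad\text{a.s.}$$

**Remark 5.** The single choice $S=\mathcal I_m$ recovers (1). In sharp mode, the same choice extends the order of the Whitehouse–Wu–Ramdas bound to nonlinear losses and noise with $p>2$ moments, for bounded features. It gives $O(\log\log m/m)$ under persistent excitation.

Other choices of $S$ weaken the excitation condition. In either mode, $w_m\to w^*$ almost surely on the event
$$\inf_{S\text{ finite}}\frac{\log(2+|S|)}{\lambda(S)}=0.\tag{3}$$

For instance, (3) holds whenever the limit points of the feature sequence span $\mathbb R^d$. Indeed, taking $n$ samples close to each of $d$ independent limit points gives $\lambda(S)\ge cn$ and $|S|=dn$. These samples may be arbitrarily rare, so $\lambda_{\min}(m)$ may grow arbitrarily slowly.

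Similarly, suppose that each of $d$ fixed independent vectors occurs at least $\pi(m)\to\infty$ times in the first $m$ tasks. Then the sharp rate is $O(\log\log\pi(m)/\pi(m))$, whatever else the stream contains.

**Theorem 2.** *In either setting of Theorem 1, with no excitation condition, almost surely*
$$F_m\le\mathcal L_m^*+O\Big(\frac{\log m}{m}\Big),\qquad R_m\le\mathcal L_m^*+O\Big(\frac{\log m}{m}\Big).$$

**Remark 6.** Theorem 2 of Zhu et al. (2025) has the same regret rate and the forgetting rate $\sqrt{\log m/m}$. Our gain in forgetting comes from the analysis, which also applies to the ungated iterates $v_m^\infty$.

We next turn to optimality. A *learner* is any sequence of measurable functions of all past data and an independent random seed. A *profile* is an unbounded sequence $\phi$ with $\phi(1)=1$ and $0\le\phi(m+1)-\phi(m)\le1$.

Let $\mathcal E(\phi)$ be the class of streams with $d=2$ and $n_t=1$ such that:

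- $y_t=x_t^\top w^*+z_t$, with $\|w^*\|\le1$ and i.i.d. $N(0,1)$ noise;
- $x_t$ is a function of the past observations, and $\|x_t\|\le5$;
- $\liminf_m\lambda_{\min}(m)/\phi(m)>0$ almost surely.

With the squared loss, these streams satisfy Assumptions 1–3. Define
$$h(m)=\frac{\log(em/\phi(m))}{\phi(m)},\qquad r(m)=h(m)+\frac{\log\log(4\phi(m))}{\phi(m)}.$$

**Theorem 3.** *Let $\phi$ be a profile.*

*(i) Some learner is strongly consistent on all of $\mathcal E(\phi)$ if and only if $\limsup_m\phi(m)/\log m=\infty$. In that case Algorithm 1 is such a learner.*

*(ii) Suppose that $h$ is eventually nonincreasing and tends to zero. Then Algorithm 1 in sharp mode has squared error $O(r(m))$ a.s. on every stream in $\mathcal E(\phi)$. Conversely, for every learner there is a stream in $\mathcal E(\phi)$ on which*
$$\mathbb P\Big(\limsup_{m\to\infty}\frac{\|w_m-w^*\|^2}{r(m)}>0\Big)\ge\frac15.$$

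**Remark 7.** Since $\rho_m^\sharp=O(r(m))$ on $\mathcal E(\phi)$, no learner achieves $o(\rho_m^\sharp)$ throughout any class in (ii), even with unlimited replay. For $\phi(m)=m^\alpha$ with $0<\alpha<1$, the optimal worst-case rate is $\log m/\phi(m)$. For $\phi(m)=m/\log(em)$, it is $\log\log m/\phi(m)$.

Part (i) shows that a growth guarantee on $\lambda_{\min}(m)$ alone cannot get below the threshold $\log m$. Condition (3) does so by using more information about the features.

### 3.2 Global Convergence Results for Case 2

Let $\check\rho_m^\sharp$ be the rate $\rho_m^\sharp$ computed from the normalized features.

**Theorem 4.** *Under Assumption 4, Algorithm 2 satisfies $\|w_m-w^*\|^2=O(\check\rho_m^\sharp)$ almost surely.*

**Remark 8.** Suppose $\sum_i\|x_{t,i}\|^2=O(t^\delta)$. The normalized Gram matrix then dominates a positive multiple of $m^{-\delta}V_m$ and has trace $O(m)$. The choice $S=\mathcal I_m$ gives $O(m^\delta\log m/\lambda_{\min}(m))$, the rate in Theorem 3 of Zhu et al. (2025). We need neither $\delta<1/2$ nor knowledge of $\delta$.

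**Analytical Demonstration.** The following example separates the algorithms themselves. It is the example of Lai and Wei (1982) with occasional probing tasks inserted.

**Proposition 1.** *There is a linear stream with $d=2$, $n_t=1$, $w^*=0$, bounded features and standard Gaussian noise on which (3) holds almost surely. Algorithms 1 and 2 therefore converge to $w^*$ almost surely. With probability at least $1/2$, neither least squares nor Algorithm 1 of Zhu et al. (2025), with their gain $\mu=1$ for linear regression, converges to $w^*$.*

## 4 Concluding Remarks

At the price of a logarithmic factor in memory, a continual learner can match the error bound of the best sub-stream chosen in hindsight. This gives convergence under a condition strictly weaker than that of Lai and Wei, with a rate that is optimal in the worst case for every regular excitation profile.

Several questions remain. We do not know whether $O(d^2)$ memory suffices, or whether Assumption 3 can be removed from the sharp rate. We have not optimized the dependence on $d$, and our treatment of Case 2 covers only estimation in linear models.

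## References

- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- N. Cesa-Bianchi, C. Gentile, F. Orabona (2009). Robust bounds for classification via selective sampling. *ICML*.
- M. B. Cohen, C. Musco, J. Pachocki (2016). Online row sampling. arXiv:1604.05448.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- P. Hall, C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- T. L. Lai, C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
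- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- C. H. Leung, W. E. Retnaraj, A. R. Hota, P. E. Paré (2023). Adaptive identification of SIS models. arXiv:2311.01337.
- X. Li, M. Shao, J.-F. Zhang, Y. Zhao (2026). Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214.
- S. Lin, P. Ju, Y. Liang, N. Shroff (2023). Theory on forgetting and generalization of continual learning. *ICML*.
- L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, R. Vidal (2026). Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578.
- J. Sternby (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* 22.
- C. Z. Wei (1985). Asymptotic properties of least-squares estimates in stochastic regression models. *Ann. Statist.* 13.
- J. Whitehouse, Z. S. Wu, A. Ramdas (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
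- L. Zhang, L. Guo (2023). Asymptotically efficient adaptive identification under saturated output observation. arXiv:2309.09454.
- L. Zhang, B. Wahlberg, S. Zhang (2026). Stochastic adaptive control for systems with nonlinear parameterization. arXiv:2604.06980.
- L. Zhang, Y. Zhao, L. Guo (2021). Identification and adaptation with binary-valued observations under non-persistent excitation condition. arXiv:2107.03588.
- F. Zhu, Y. Liu, W. Liu, Z. Zhang (2025). Global convergence of continual learning on non-IID data. arXiv:2503.18511.

## Appendix A. Auxiliary Lemmas

The letter $C$ denotes a deterministic constant depending only on $d$ and the constants in the assumptions. The letter $\Xi$ denotes an almost surely finite random variable. Both may change from line to line, and **neither depends on the time $t$ or the level $k$**. By Jensen's inequality, we may assume $2<p\le4$.

For martingale differences $D_t$, we use the Rosenthal and Burkholder inequalities and the martingale strong law (Hall and Heyde, 1980, Chapter 2):
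$$\mathbb E\sup_t\Big|\sum_{j\le t}D_j\Big|^p\le C\,\mathbb E\Big[\Big(\sum_t\mathbb E_tD_t^2\Big)^{p/2}+\sum_t|D_t|^p\Big],\tag{4}$$
$$\mathbb E\sup_t\Big|\sum_{j\le t}D_j\Big|^{p/2}\le C\sum_t\mathbb E|D_t|^{p/2},\tag{5}$$
$$\sum_{j\le t}D_j=O(1)+o\Big(\sum_{j\le t}\mathbb E_jD_j^2\Big)\quad\text{a.s.}\tag{6}$$
We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

The first lemma is deterministic. It says that a level accepts little data, yet dominates every subset of comparable size.

**Lemma 1.** *For finite $k$ and all $t$:*

*(a) $\operatorname{tr}Q_t^k\le Ck2^k$.*

*(b) If $S\subseteq\mathcal I_t$ and $\operatorname{tr}V(S)\le2^k$, then $V(S)\preceq2Q_t^k$.*

*(c) $s_t\le C\rho_t$ in basic mode, and $s_t\le C\rho_t^\sharp$ in sharp mode.*

*Proof.* (a) Accepting $x$ multiplies $\det Q$ by $1+q$, where $q=x^\top Q^{-1}x\le L^2$. By (2),
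$$\|x\|^2\le2^kq\le2^k(1+L^2)\log(1+q).$$
Summing over the accepted samples, $T=\operatorname{tr}Q_t^k$ satisfies $T\le d+2^k(1+L^2)d\log T$. Since $\log T\le2\sqrt T$, this gives $T\le C4^k$. Substituting this into the logarithm proves (a).

(b) Let $B$ be the sum of $xx^\top$ over the rejected samples of $S$. The gate matrix only increases, so each such sample satisfies $x^\top(Q_t^k)^{-1}x\le2^{-k}\|x\|^2$. Hence $\operatorname{tr}((Q_t^k)^{-1}B)\le1$, which implies $B\preceq Q_t^k$. The other samples of $S$ were accepted, so $V(S)-B\preceq Q_t^k$.

(c) Given $S$, take $k=\lceil\log_2(2\operatorname{tr}V(S))\rceil\le\bar k_t$. Then $2^k\le4d\Lambda(S)$, and $\lambda_t^k\ge\lambda(S)/2$ by (b). It follows that
$$k\le C\log(2\Lambda(S)),\qquad \psi_k(\lambda_t^k)\le\log\frac{\Lambda(S)}{\lambda(S)}+C\log\log(4\Lambda(S)).$$
Divide by $\lambda_t^k$ and minimize over $S$. ∎

For the next three lemmas, fix a level $k\le\infty$ and a number $\gamma\ge1$. We drop the superscript $k$, and sums over $i$ run over accepted samples. Put
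$$A_t=\sum_ix_{t,i}x_{t,i}^\top,\qquad P_t=Q_t+(\gamma-1)I,\qquad \ell_t=\operatorname{tr}(P_t^{-1}A_t),$$
$$\varepsilon_{t,i}=g_1(x_{t,i}^\top w^*,y_{t,i}),\qquad G_t=\sum_{j\le t}\sum_i\varepsilon_{j,i}x_{j,i}.$$
The gate looks only at features, so $J_t$, $P_t$ and $\ell_t$ are $\mathcal F_t$-measurable.

The following is a form of the elliptical potential argument (see Lattimore and Szepesvári, 2020, Chapter 19).

**Lemma 2.** *We have $\ell_t\le NL^2/\gamma$,*
$$\sum_{j\le t}\ell_j\le d\log\Big(1+\gamma^{-1}\sum_{j\le t}\operatorname{tr}A_j\Big),\qquad\text{and}\qquad\sum_{t\ge1}\ell_t^{p/2}\le C.$$

*Proof.* The first bound follows from $P_t\succeq\gamma I$. Apply $\alpha\le-\log(1-\alpha)$ to the eigenvalues of $P_t^{-1/2}A_tP_t^{-1/2}$. This gives $\ell_t\le\log\det P_t-\log\det P_{t-1}$, and the second bound follows by telescoping.

Now keep any $n$ of the matrices $A_t$ and replace the others by zero. The $n$ corresponding values of $\ell_t$ can only increase, so their original sum is at most $d\log(1+nNL^2)$. The $n$th largest $\ell_t$ is therefore at most $C\log(2n)/n$. Since $p/2>1$, the third bound follows. ∎

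Call $(a_t,\xi_t,\zeta_t)$ *admissible* if $a_t\ge0$ is $\mathcal F_t$-measurable, $\xi_t$ and $\zeta_t\ge0$ are $\mathcal F_{t+1}$-measurable, and
$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t|\xi_t|^p\le Ca_t^{p/2},\qquad\mathbb E_t\zeta_t^{p/2}\le C.$$
We use two stochastic Lyapunov functions, of the kind employed by Lai and Wei (1982) and Zhu et al. (2025). Both satisfy
$$W_t\le W_{t-1}-a_t+\xi_t+\ell_t\zeta_t.\tag{7}$$

**Lemma 3.** *(a) Let $\gamma=1$. Let $u_t$ follow the recursion for $v_t$ in Step 2, with $\mathcal H$ replaced by nonempty closed convex sets $\mathcal K_t\subseteq\mathcal H$ determined by the first $t$ tasks. Put*
$$W_t=\|u_t-w^*\|_{Q_t}^2,\qquad e_{t,i}=x_{t,i}^\top(u_{t-1}-w^*),\qquad a_t=\sum_ie_{t,i}^2.$$
*There is an admissible triple $(a_t,\xi_t,\zeta_t)$ such that (7) holds whenever $w^*\in\mathcal K_t$.*

*(b) For any $\gamma\ge1$, the process $W_t=\|G_t\|_{P_t^{-1}}^2$ satisfies (7) for an admissible triple with $a_t\le\ell_tW_{t-1}$.*

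*Proof.* By Cauchy–Schwarz, any numbers $c_i$ satisfy
$$\Big\|\sum_ic_ix_{t,i}\Big\|_{P_t^{-1}}^2\le\ell_t\sum_ic_i^2.\tag{8}$$

(a) Let $c_i=\mu^{-1}g_1(x_{t,i}^\top u_{t-1},y_{t,i})$. Integrating $g_2$ from $x_{t,i}^\top w^*$ to $x_{t,i}^\top u_{t-1}$ and using Assumption 2 gives $e_{t,i}\mathbb E_tc_i\ge e_{t,i}^2$.

If $w^*\in\mathcal K_t$, the projection does not increase the $Q_t$-distance to $w^*$. Expanding the square and using (8),
$$W_t\le W_{t-1}+a_t-2\sum_ie_{t,i}c_i+\ell_t\sum_ic_i^2.$$
Thus (7) holds with $\xi_t=-2\sum_ie_{t,i}(c_i-\mathbb E_tc_i)$ and $\zeta_t=\sum_ic_i^2$. Admissibility follows from Cauchy–Schwarz, $n_t\le N$ and the moment condition.

(b) Let $q=P_t^{-1}G_{t-1}$ and $a_t=q^\top A_tq$. Then
$$W_{t-1}\ge2q^\top G_{t-1}-q^\top P_{t-1}q=q^\top P_tq+a_t.$$
In particular, $a_t\le\ell_t\,q^\top P_tq\le\ell_tW_{t-1}$. By (8),
$$W_t\le q^\top P_tq+2\sum_i(q^\top x_{t,i})\varepsilon_{t,i}+\ell_t\sum_i\varepsilon_{t,i}^2.$$
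Take $\xi_t$ to be the middle term and $\zeta_t=\sum_i\varepsilon_{t,i}^2$. Admissibility follows as in (a). ∎

The selected level is random and changes with time. We therefore need failure probabilities that are summable over levels.

**Lemma 4.** *For an admissible triple, let $Z_t=\sum_{j\le t}(\xi_j-a_j/2+\ell_j\zeta_j)$. Let $T\le\infty$ and $D\ge1$ be deterministic, with $\sum_{t\le T}\ell_t\le D$. Then*
$$\mathbb P\Big(\sup_{t\le T}Z_t>CD\Big)\le CD^{-p/2}.$$

*Proof.* We have $\sum_{t\le T}\ell_t\mathbb E_t\zeta_t\le CD$. By (5), Lemma 2 and Markov's inequality, the martingale $\sum_j\ell_j(\zeta_j-\mathbb E_j\zeta_j)$ ever exceeds $D$ with probability at most $CD^{-p/2}$.

For the remaining terms, let $\bar a_t=\sum_{j\le t}a_j$ and define the martingales
$$X_t^{(n)}=\sum_{j\le t}\xi_j\mathbf 1\{\bar a_j\le2^{n+1}D\},\qquad n\ge0.$$
By (4), $\mathbb E\sup_t|X_t^{(n)}|^p\le C(2^nD)^{p/2}$.

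Suppose that $\sum_{j\le t}\xi_j>D+\bar a_t/2$ for some $t$. For the least $n\ge0$ with $\bar a_t\le2^{n+1}D$, we then have $X_t^{(n)}>2^{n-1}D$. The probability of this is at most $\sum_nC(2^nD)^{-p/2}\le CD^{-p/2}$. ∎

Take $\gamma=1$. At a finite level $k$, Lemmas 1 and 2 allow $T=\infty$ and $D=Ck$. The probabilities $Ck^{-p/2}$ are summable. Letting $D\to\infty$ also shows that $\sup_tZ_t<\infty$ a.s. at each fixed level. At level $\infty$, we can take $T=2^n$ and $D=Cn$ for each $n\ge1$. The Borel–Cantelli lemma now gives
$$Z_t\le\Xi k\quad\text{at all finite levels},\qquad Z_t\le\Xi\log(2t)\quad\text{at level }\infty.\tag{9}$$

Summing (7) gives $W_t+\frac12\sum_{j\le t}a_j\le W_0+Z_t$. Write $e_{j,i}^k=x_{j,i}^\top(v_{j-1}^k-w^*)$. Both parts of Lemma 3, together with (9), yield
$$\|v_t^k-w^*\|_{Q_t^k}^2+\sum_{j\le t}\sum_{i\in J_j^k}(e_{j,i}^k)^2+\|G_t^k\|_{(Q_t^k)^{-1}}^2\le
\begin{cases}\Xi k,&k<\infty,\\ \Xi\log(2t),&k=\infty.\end{cases}\tag{10}$$

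The noise term has a sharper bound.

**Lemma 5.** *For all finite $k$ and all $t$, $\|G_t^k\|_{(Q_t^k)^{-1}}^2\le\Xi\,\psi_k(\lambda_t^k)$.*

*Proof.* If $\lambda_t^k<2^{3k/4}$, then $\psi_k(\lambda_t^k)\ge(k/4)\log2$, and (10) suffices. Since $\psi_k\ge\log2$, (10) also covers any finite set of levels. It remains to treat large $k$ with $\lambda_t^k\ge2^{3k/4}$.

Fix $k$ and a power of two $\gamma\in[2^{3k/4-1},Ck2^k]$. Consider the process in Lemma 3(b), which has $W_0=0$. By Lemmas 1 and 2, $\sum_t\ell_t\le C\psi_k(\gamma)\le Ck$.

Put $U_t=\min(\xi_t,1)+\min(\ell_t\zeta_t,1)$. Then
$$U_t\le2,\qquad\mathbb E_tU_t\le C\ell_t,\qquad\mathbb E_tU_t^2\le C(a_t+\ell_t).$$
Since $e^u\le1+u+u^2$ for $u\le1$, a sufficiently small constant $\eta>0$ satisfies $\mathbb E_te^{\eta U_t}\le e^{\eta a_t+C\ell_t}$. By Ville's inequality, with probability at least $1-(k+1)^{-3}$,
$$\sup_t\sum_{j\le t}(U_j-a_j)\le B:=C\psi_k(\gamma),\tag{11}$$
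where we take $C$ large enough that $B\ge1$.

Let $\tau$ be the first time at which $W_t>B$. The event $\{t\le\tau\}$ belongs to $\mathcal F_t$, and on it $a_t\le B\ell_t$. By Markov's inequality and $\ell_t\le NL^2/\gamma$, the probability that $\xi_t>1$ or $\ell_t\zeta_t>1$ for some $t\le\tau$ is at most
$$CB^{p/2}\,\mathbb E\sum_t\ell_t^{p/2}\le Ck^{p/2+1}\gamma^{1-p/2}.$$
If neither happens and $\tau<\infty$, then (7) gives $B<W_\tau\le\sum_{t\le\tau}(U_t-a_t)$, so (11) fails. Consequently,
$$\mathbb P\Big(\sup_tW_t>B\Big)\le(k+1)^{-3}+Ck^{p/2+1}2^{-(3k/4)(p/2-1)}.$$

There are $O(k)$ values of $\gamma$ at level $k$. By Borel–Cantelli, almost surely $\sup_tW_t\le C\psi_k(\gamma)$ for all large $k$ and all these $\gamma$.

Given $t$ with $\lambda_t^k\ge2^{3k/4}$, choose $\gamma$ with $\gamma\le\lambda_t^k<2\gamma$. Then $P_t\preceq2Q_t^k$ and $\psi_k(\gamma)\le2\psi_k(\lambda_t^k)$, which proves the claim. ∎

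## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The main step is to show that
$$\|\hat w_t^k-w^*\|^2\le\Xi s_t^k\qquad\text{for all finite }k\text{ and all }t.\tag{12}$$

In basic mode this follows from (10). The same is true in sharp mode when $\lambda_t^k<2^{3k/4}$. Any finite set of levels can be absorbed into $\Xi$, because the candidates lie in $\mathcal H$ and $s_t^k\ge1/(Ck2^k)$. So consider sharp mode, with $k$ large and $\lambda_t^k\ge2^{3k/4}$, and drop the superscript $k$.

*The matrix $H_t$.* Let $Y_t$ be the martingale obtained by centering the increments of $H_t$. Assumption 2 gives $H_t-Y_t\succeq\mu Q_t$. Since $|g_2|\le\bar\mu$, Lemma 1 bounds the Frobenius norm of $Y_t$:
$$\mathbb E\|Y_t\|_F^2\le\bar\mu^2\,\mathbb E\sum_j(\operatorname{tr}A_j)^2\le Ck2^k.$$
By Doob's inequality, $\sup_t\|Y_t\|_F>\frac\mu22^{3k/4}$ has probability at most $Ck2^{-k/2}$, which is summable. Hence, almost surely for all large $k$, we have $H_t\succeq\frac\mu2Q_t$ whenever $\lambda_t\ge2^{3k/4}$.

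For $u=H_t^{-1}b_t-w^*$, it follows that $\frac\mu2\|u\|_{Q_t}^2\le u^\top(b_t-H_tw^*)$. Therefore
$$\|u\|_{Q_t}\le\frac2\mu\|b_t-H_tw^*\|_{Q_t^{-1}}.\tag{13}$$

*The linearization error.* The definitions give
$$b_t-H_tw^*=-\mu w^*-G_t+\sum_{j\le t}\sum_iq_{j,i}x_{j,i},$$
where, with $\theta=x_{j,i}^\top v_{j-1}$,
$$q_{j,i}=\int_{\theta-e_{j,i}}^{\theta}\big(g_2(\theta,y_{j,i})-g_2(\theta',y_{j,i})\big)\,d\theta'.$$
We split the last sum according to whether $|e_{j,i}|\le2^{-k/4}$.

For the terms with $|e_{j,i}|\le2^{-k/4}$, Assumption 3 gives $q_{j,i}^2\le Ce_{j,i}^2/k$. The matrix $X$ whose rows are their features satisfies $X^\top X\preceq Q_t$, and hence $XQ_t^{-1}X^\top\preceq I$. Their contribution therefore has squared $Q_t^{-1}$-norm at most $\sum q_{j,i}^2$. By (10), this is at most $\Xi$.

For the other terms, $|q_{j,i}|\le2\bar\mu|e_{j,i}|\le2\bar\mu\,2^{k/4}e_{j,i}^2$. By (10), their contribution has $Q_t^{-1}$-norm at most
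$$2^{-3k/8}\cdot2\bar\mu L\,2^{k/4}\cdot\Xi k,$$
which is bounded uniformly in $k$.

Combining these bounds with (13) and Lemma 5 gives $\|u\|_{Q_t}^2\le\Xi\psi_k(\lambda_t)$. Euclidean projection onto $\mathcal H$ does not increase the distance to $w^*$, so (12) follows.

*The multiplier $K$ stays bounded.* Suppose that $K\to\infty$ on a sample path. By (12), there is then a $t_0$ such that $w^*\in\mathcal H_t$ for all $t>t_0$. Apply Lemma 3(a) at level $\infty$, with $u_t=w_t$ and $\mathcal K_t=\mathcal H_t$. Its triple is admissible at all times, so (9) holds for it. Summing (7) from $t_0+1$ to $t$ gives
$$\|w_t-w^*\|_{V_t}^2+\sum_{(j,i)\in\mathcal I_t}\big(x_{j,i}^\top(w_{j-1}-w^*)\big)^2=O(\log(2t)).\tag{14}$$
Together with (10) at level $\infty$, this yields $\Gamma_t=O(\log(2t))$. The doubling must then stop, which is a contradiction.

Thus $K$ almost surely has a finite final value $K_\infty$. Since $w_t\in\mathcal H_t$,
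$$\|w_t-w^*\|^2\le2(K_\infty+\Xi)s_t.$$
Lemma 1(c) completes the proof. ∎

**Proof of Theorem 2.** Since the doubling stops, $\Gamma_t\le K_\infty\log(2t)$ for all large $t$. By (10) at level $\infty$ and the triangle inequality, (14) holds almost surely.

Taylor's formula and $g_2\le\bar\mu$ give
$$m(F_m-\mathcal L_m^*)\le\|G_m^\infty\|_{V_m^{-1}}\|w_m-w^*\|_{V_m}+\frac{\bar\mu}2\|w_m-w^*\|_{V_m}^2.$$
This is $O(\log m)$ by (10) and (14).

Similarly, with $e_{t,i}=x_{t,i}^\top(w_{t-1}-w^*)$,
$$m(R_m-\mathcal L_m^*)\le\sum_{(t,i)\in\mathcal I_m}\varepsilon_{t,i}e_{t,i}+\frac{\bar\mu}2\sum_{(t,i)\in\mathcal I_m}e_{t,i}^2.$$
The first sum is a martingale whose conditional variances add up to at most $C\sum e_{t,i}^2$. By (6) and (14), both sums are $O(\log m)$. ∎

## Appendix C. Proof of Theorem 3

**Upper bounds.** On $\mathcal E(\phi)$ we have $\Lambda(\mathcal I_m)\le26m$ and $\lambda_{\min}(m)\ge c\phi(m)$ for a random $c>0$. If $\limsup\phi(m)/\log m=\infty$, then (3) holds and Algorithm 1 is consistent. Moreover,
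$$\log\log(4m)\le\log\log(4\phi(m))+\log(m/\phi(m)).$$
The choice $S=\mathcal I_m$ therefore gives $\rho_m^\sharp=O(r(m))$, and Theorem 1 applies.

**Preparation for the lower bounds.** If $Y$ is a nonnegative quadratic form in a centered Gaussian vector, diagonalization gives
$$\mathbb Ee^{-Y}=\prod_i(1+2\alpha_i)^{-1/2}\le(1+2\mathbb EY)^{-1/2},\tag{15}$$
where $\alpha_i\ge0$ and $\sum_i\alpha_i=\mathbb EY$.

A *design* is a rule that chooses $x_t$ from the past observations. The *default* feature is $(1,0)^\top$ at odd times and $(0,1)^\top$ at even times. Let $c_0\in(0,1/2]$ be the absolute constant fixed in the proof of Lemma 6. Call a design *safe* if $\|x_t\|\le5$ always, and if it uses the default at every $t\ge2$ with $\lambda_{\min}(t-1)<c_0\phi(t-1)$.

Every safe design satisfies $\lambda_{\min}(t)\ge c_0\phi(t)-1$. To see this, let $j\le t$ be the last time with $\lambda_{\min}(j)\ge c_0\phi(j)$; the time $1$ has this property. Steps $j+2,\dots,t$ use the default, so
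$$\lambda_{\min}(t)\ge c_0\phi(j)+(t-j)/2-1\ge c_0\phi(t)-1.$$
A safe design and a parameter in the unit ball thus define a stream in $\mathcal E(\phi)$.

The next construction steers one feature by a running estimate of the other coefficient. This feedback mechanism comes from the example of Lai and Wei (1982); see Khamaru et al. (2021) and Lattimore (2023) for related lower bounds. Here it must also respect the profile at every time.

**Lemma 6.** *Fix $w^\circ\in\mathbb R^2$ and a safe design for the first $m_0$ steps. Let $n\ge\max(1,2m_0)$ and $n\le m\le\infty$, and suppose that $h(t)\ge1/n$ for all $t\le m$. Put*
$$\nu=3200n,\qquad\epsilon=\nu^{-1/2},\qquad w^a=w^\circ+(a,\epsilon)^\top.$$
*The design has a safe extension to $m$ steps under which the following two laws of the observations are within total variation distance $1/4$: the law $\mathbb P_0$ under $w^\circ$, and the mixture $\mathbb P_1$ of the laws under $w^a$ with $a\sim N(0,\epsilon^2)$.*

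*Proof.* We first ignore safety. Use the default at steps $m_0+1,\dots,n$. For $j\ge1$, use $x_{n+j}=(1,u_j)^\top$, where
$$u_j=-\frac{\hat a_{j-1}}\epsilon,\qquad\hat a_j=\sum_{l\le j}\frac{\tilde y_l}{\nu+l},\qquad\tilde y_l=y_{n+l}-x_{n+l}^\top w^\circ.$$

*Indistinguishability.* Let $\mathbb P'$ be defined like $\mathbb P_1$, except that the first $n$ outputs are generated by $w^\circ$. Conditioning on $a$ gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P_1)\le\tfrac12\cdot25n\,\mathbb E(a^2+\epsilon^2)=1/128.$$

Under $\mathbb P'$ we have $\tilde y_j=a-\hat a_{j-1}+z_{n+j}$. By induction, the posterior of $a$ after $n+j$ observations is $N(\hat a_j,1/(\nu+j))$. Given the past, $\tilde y_j$ is therefore $N(0,1+1/(\nu+j-1))$ under $\mathbb P'$, whereas it is $N(0,1)$ under $\mathbb P_0$. Hence
$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\frac14\sum_{j\ge1}(\nu+j-1)^{-2}\le\frac1{2\nu}.$$
Applying Pinsker's inequality twice gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/8$.

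*Excitation under $\mathbb P_0$.* The sequence $u_j$ is a Gaussian martingale with variance at most $1$. So $\sup_j|u_j|\le4$ with probability at least $15/16$.

For $q\ge0$, let $b=2^q\nu$ and consider the block of indices $b<j\le2b$. Put
$$Y_q=\frac1{\nu b}\sum_{b<j<j'\le2b}(u_j-u_{j'})^2.$$
The $Y_q$ are independent, because they involve disjoint sets of increments. Within a block, $\mathbb E(u_j-u_{j'})^2\ge\nu|j-j'|/(9b^2)$, and $\sum_{j<j'}(j'-j)\ge b^3/8$. Thus $\mathbb EY_q\ge1/72$.

Let $c=\frac12\log(37/36)$. By (15), $\exp(cl-\sum_{q<l}Y_q)$ is a supermartingale in $l$. By Ville's inequality, with probability at least $15/16$,
$$\sum_{q<l}Y_q\ge cl-\log16\qquad\text{for all }l.$$

Suppose that both events occur. The Gram matrix of block $q$ has determinant $\nu bY_q$ and trace at most $17b$, so its least eigenvalue is at least $\nu Y_q/17$. The default steps give $\lambda_{\min}(n)\ge n/4$. If exactly $l$ blocks are complete at time $t\ge n$, then $t<n+2^{l+1}\nu$. Therefore
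$$\lambda_{\min}(t)\ge\frac n4+\frac\nu{17}\max(0,cl-\log16)\ge c_0\,n\log(et/n)$$
for an absolute constant $c_0\in(0,1/2]$. This fixes $c_0$.

We also have $\phi(t)\le n\log(et/n)$ for $n\le t\le m$. This is immediate if $\phi(t)\le n$, and otherwise it follows from $h(t)\ge1/n$. So, with $\mathbb P_0$-probability at least $7/8$, the design never violates safety up to time $m$.

*Enforcing safety.* Modify the design so that it switches to the default from the first step at which it would violate safety. Under every parameter, the two designs assign the same probability to any event on which no switch occurs. For the modified design and any event $E$, we obtain $\mathbb P_0(E)\le\mathbb P_1(E)+1/8+1/8$. ∎

Adjoining the learner's independent seed does not change the total variation distance.

**Lower bound in (i).** If $\phi(m)=O(\log m)$, then $\inf_mh(m)>0$. Apply Lemma 6 with $m_0=0$, $w^\circ=0$, $m=\infty$ and $n\ge1/\inf_mh(m)$.

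With probability at least $3/4$ we have $|a|\le2\epsilon$, and then $0<\|w^a\|\le1$. For a learner that is consistent on $\mathcal E(\phi)$, the event $\{w_t\to0\}$ would have probability $1$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_1$. This contradicts Lemma 6.

**Lower bound in (ii).** Fix a learner. There are two cases.

*Case A: $h(m)\ge r(m)/2$ for infinitely many $m$.* We construct a safe design and a nested sequence of closed balls, starting from the unit ball. Suppose that the design is fixed through time $m_0$ and that the current ball has center $w^\circ$.

Choose a large $m$ with $h(m)\ge r(m)/2$, and put $n=\lceil1/h(m)\rceil$. Since $h(m)\ge1/m$, we have $n\le m$. If $m$ is large enough, then $h(m)=\min_{t\le m}h(t)$, $n>2m_0$, and $4\epsilon$ is less than the current radius. Extend the design by Lemma 6, and note that $\epsilon^2\ge r(m)/12800$.

Let $E=\{\|w_m-w^\circ\|\ge\epsilon/2\}$. By Lemma 6, either $\mathbb P_0(E)\ge1/4$ or $\mathbb P_1(E^c)\ge1/2$. In the second case, $E^c$ has probability at least $1/4$ under some $w^a$ with $|a|\le2\epsilon$. Since $\|w^a-w^\circ\|\ge\epsilon$, in both cases there is a $w'$ within $3\epsilon$ of $w^\circ$ such that
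$$\mathbb P_{w'}\big(\|w_m-w'\|\ge\epsilon/2\big)\ge1/4.$$

For a fixed safe design, the laws of the first $m$ observations under $w$ and $w'$ are within total variation distance $\frac52\sqrt m\,\|w-w'\|$. So all $w$ in a sufficiently small closed ball around $w'$, contained in the current ball, satisfy
$$\mathbb P_w\big(\|w_m-w\|\ge\epsilon/4\big)\ge1/5.$$
Take this as the next ball, and repeat with $m_0=m$.

Let $w^*$ belong to all the balls. Under $w^*$, each of the displayed events has probability at least $1/5$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/5$. This proves the claim in Case A.

*Case B: $\log\log(4\phi(m))/\phi(m)\ge r(m)/2$ for all large $m$.* Set $x_t=0$, except at $t=1$ and at the times when $\lfloor\phi(t)\rfloor$ increases. At those times use $(1,0)^\top$ and $(0,1)^\top$ alternately. Then $\lambda_{\min}(m)\ge\phi(m)/2$. The time $T_j$ of the $j$th use of $(1,0)^\top$ satisfies $\lfloor\phi(T_j)\rfloor=2j-1$.

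Temporarily let $w^*=(\vartheta,0)^\top$ with $\vartheta\sim N(0,1)$. Let $\hat\vartheta_j$ be the first coordinate of $w_{T_j}$, and let $\bar\vartheta_j$ be the mean of the Gaussian posterior at time $T_j$. Put
$$\eta_j=\tfrac12\sqrt{\frac{\log\log j}{j}},\qquad E_J=\{|\hat\vartheta_j-\vartheta|\le\eta_j\text{ for all }j\ge J\},\quad J\ge3.$$

The full observation sequence determines $\vartheta$ almost surely. By Lévy's zero–one law, the posterior probability of $E_J$ therefore tends to $1$ on $E_J$. On this event, the interval $\hat\vartheta_j\pm\eta_j$ eventually has posterior mass above $1/2$, so it contains the posterior median $\bar\vartheta_j$. Hence $|\bar\vartheta_j-\vartheta|\le2\eta_j$ eventually on $E_J$.

On the other hand, $\bar\vartheta_j-\vartheta=(\sum_{l\le j}z_{T_l}-\vartheta)/(j+1)$. The law of the iterated logarithm gives $\limsup_j|\bar\vartheta_j-\vartheta|/(2\eta_j)=\sqrt2$ almost surely. Thus $\mathbb P(E_J)=0$ for every $J$.

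By Fubini's theorem, there is a fixed $\vartheta\in[-1,1]$ for which $|\hat\vartheta_j-\vartheta|>\eta_j$ infinitely often, almost surely. Since $r(T_j)=O(\eta_j^2)$, the proof is complete. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** We may assume that the conditional moments in Assumption 4 have a deterministic bound. Indeed, for an integer $n$, make all tasks empty from the first time at which one of these moments exceeds $n$. This modification is predictable, and almost surely it changes nothing once $n$ is large.

The normalized samples satisfy $\|\check x_{t,i}\|\le1$ and $\check y_{t,i}=\check x_{t,i}^\top w^*+\varepsilon_{t,i}$, where
$$\varepsilon_{t,i}=\frac{x_{t,i}^\top\Delta_t+z_{t,i}}{\sqrt{1+\|x_{t,i}\|^2}}.$$
We have $\mathbb E_t\varepsilon_{t,i}=0$ and $|\varepsilon_{t,i}|\le\|\Delta_t\|+|z_{t,i}|$, so $\mathbb E_t|\varepsilon_{t,i}|^p\le C$. Together with $n_t\le N$, these are the only properties used in Lemma 1, in the bound on $G_t^k$ in (10), and in Lemma 5.

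At the selected level, $w_t-w^*=(Q_t^k)^{-1}(G_t^k-w^*)$. By Lemma 5 and Lemma 1(c),
$$\|w_t-w^*\|^2\le\frac{2\|G_t^k\|_{(Q_t^k)^{-1}}^2+2\|w^*\|^2}{\lambda_t^k}\le\Xi\,\frac{\psi_k(\lambda_t^k)}{\lambda_t^k}=O(\check\rho_t^\sharp).\qquad∎$$

**Proof of Proposition 1.** The $j$th *ordinary* task has feature $(1,u_j)^\top$ and noise $z_j$, where the $z_j$ are i.i.d. $N(0,1)$ and $u_j=\sum_{l<j}z_l/l$. Bars denote averages over the first ordinary tasks. Put $\Sigma_n=\sum_{j\le n}(u_j-\bar u_n)^2$.

After the $n$th ordinary task, insert *probes* until their total number is $\pi_n=\lfloor\sqrt{\Sigma_n}\rfloor$. A probe has feature $(0,1)^\top$ and fresh $N(0,1)$ noise. If some $|u_j|$ exceeds $2$, abandon this scheme before that task and alternate the two coordinate vectors forever. By Kolmogorov's inequality, the event $E$ that this never happens has probability at least $1-\pi^2/24>1/2$.

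Direct summation gives $u_j-\bar u_{j-1}=\bar z_{j-1}$. The updating formulas for sample variances and covariances then yield
$$\Sigma_n=\sum_{j=2}^n\frac{j-1}j\bar z_{j-1}^2,\qquad
\sum_{j\le n}(u_j-\bar u_n)z_j=\sum_{j=2}^n\frac{j-1}j\bar z_{j-1}z_j-\Sigma_n.$$
Since $\mathbb E\Sigma_n\to\infty$, (15) and monotonicity give $\Sigma_n\to\infty$ almost surely. By (6), the second expression is $-\Sigma_n+o(\Sigma_n)$.

The martingale $u_j$ converges almost surely to some $u_\infty$. On $E$, the features have the independent limit points $(1,u_\infty)^\top$ and $(0,1)^\top$. Off $E$, both coordinate vectors are limit points. By Remark 5, (3) holds almost surely, for the original and for the normalized features. Theorems 1 and 4 give the convergence of Algorithms 1 and 2.

On $E$, after $n$ ordinary tasks and their probes, the second coordinate of the least squares estimate is
$$\frac{\sum_{j\le n}(u_j-\bar u_n)z_j+(\text{sum of the }\pi_n\text{ probe noises})}{\Sigma_n+\pi_n}\longrightarrow-1.$$
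So least squares does not converge to $w^*=0$.

Finally, suppose that the iterates $w_m$ of Zhu et al. (2025) converge to $0$ on a path in $E$. Their projection is then eventually inactive, so $V_mw_m-\sum_{t\le m}x_ty_t$ is eventually constant. Since $V_m^{-1}\to0$, it follows that $V_m^{-1}\sum_{t\le m}x_ty_t\to0$. The least squares estimate equals $(I-V_m^{-1})^{-1}V_m^{-1}\sum_{t\le m}x_ty_t$, so it would also tend to $0$. This is a contradiction. ∎
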